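\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\MWM}{\mathrm{MWM}}
\newcommand{\eps}{\varepsilon}

\title{Collaborative Prediction Without Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christiano showed that $N$ users who distrust one another can share the cost of learning from $M$ experts: over $T$ rounds, every set of honest users has regret $O(\sqrt{T(\log M+N)})$, whatever the others report. We ask whether they can also share the much larger cost of achieving low \emph{swap} regret. For a single user that cost is exponential in $1/\eps$, where $\eps$ is the regret per round. Known methods either charge it to every user separately or need at least $M$ rounds.

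We give a deterministic polynomial-time algorithm that keeps Christiano's bound and also gives every set of honest users swap regret $O(\sqrt{TN}+T\log\log M/\log T)$. Thus $O(N/\eps^2)+(\log M)^{O(1/\eps)}$ rounds suffice, and the exponential cost is paid once by the whole population. We also determine the exponent up to an additive constant. In the worst case, protecting every coalition that contains an $\alpha$ fraction of the users has a shared cost of $(\log M/\alpha)^{1/\eps\pm O(1)}$ rounds. The upper bound extends to any family of overlapping groups, at an additive cost logarithmic in the number of groups.
\end{abstract}

\section{Introduction}

A system that learns from many users hands out recommendations, and its users are free to second-guess them. A group of users may find that whenever they are told to choose $x$, they would do better with $z$. Ordinary (external) regret does not rule this out, because it only compares the recommendations with a single fixed choice. Low swap regret does rule it out. It is the guarantee that underlies correlated equilibrium and calibrated forecasting.

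Christiano \cite{christiano} introduced a model of prediction with expert advice in which users pool their observations although many of them may lie. He proved that the price of distrust is additive. The population pays once to find a good expert, and each user pays a small amount that does not depend on the number of experts. He proposed this as a template for making other learning problems collaborative.

For swap regret there is far more to gain from sharing. With $M$ experts, the best single-user algorithms take $(\log M/\eps)^{O(1/\eps)}$ rounds to reach average swap regret $\eps$ \cite{ddfg,pr}. This is a great deal to ask of one user, and much less to ask of a population. But the two existing techniques do not fit together. Christiano's bound depends on the logarithm of the number of comparators, and there are $M^M$ swap rules. The algorithms of \cite{ddfg,pr} avoid that count by freezing a hierarchy of learners over long blocks of rounds, whereas a collaborative algorithm has to adapt to each user within that user's first few rounds.

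We obtain an additive bound through a different route to low swap regret. The algorithm keeps a moving average of its own past recommendations and tilts it toward the experts that a forecast favors. If the forecasts were correct, the swap regret of this rule would have a bounded exponential moment, so it would be small on \emph{every} large set of rounds. The rule also stays close to its own history, so swap rules have little room to exploit errors in the forecasts. The users matter only in controlling those errors, and there the costs add.

\subsection{Our model}

There is a set $\U$ of $N$ users, a set $\X$ of $M\ge3$ experts, and a known horizon $T\ge3$. We write $\lambda=\ln M$. In round $t$ a user $u_t$ arrives and the algorithm recommends a distribution $p_t\in\Delta(\X)$. The user then posts a loss vector $\ell_t\in[0,1]^\X$. Honest users post their true losses, and the others post anything they like. Arrivals and losses may be chosen adaptively, and $\ell_t$ may depend on $p_t$.

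For $H\subseteq\U$, let $T_H$ be the number of rounds with $u_t\in H$, and define
\[
\Swap_H=\max_{\phi:\X\to\X}\ \sum_{t:u_t\in H}\ \sum_{x}p_t(x)\bigl(\ell_t(x)-\ell_t(\phi(x))\bigr).
\]
The external regret $\Ext_H$ is the same maximum taken over constant maps $\phi$. As usual for swap regret, performance is measured on the distributions $p_t$ rather than on samples from them. We bound these quantities for all $H$ at once in terms of the posted losses. For a set of honest users the bounds therefore apply to the true losses. Running times count operations on real numbers.

Our first result is a simplified form of Theorem~\ref{thm:efficient}.

\begin{corollary}\label{cor:main}
There is a deterministic algorithm, running in time polynomial in $M$, $N$ and $T$, such that every $H\subseteq\U$ has
\[
\Ext_H=O\Bigl(\sqrt{T(\log M+N)}\Bigr),\qquad
\Swap_H=O\Bigl(\sqrt{TN}+T\,\frac{\log\log M}{\log T}\Bigr).
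\]
\end{corollary}

The first bound is the basic guarantee of \cite{christiano}. To interpret the second, compare the number of rounds that suffice for $\Swap_H\le\eps T$ to hold for every $H$:
\begin{center}
\begin{tabular}{ll}
every user learns alone \cite{ddfg,pr} & $N\cdot(\log M/\eps)^{O(1/\eps)}$\\[2pt]
one specialist per pair $(H,\phi)$ \cite{bm,kp} & $O\bigl((N+M\log M)/\eps^2\bigr)$\\[2pt]
Corollary~\ref{cor:main} & $O(N/\eps^2)+(\log M)^{O(1/\eps)}$
\end{tabular}
\end{center}
In a large population, $O(1/\eps^2)$ rounds per user are enough. The term $\sqrt{TN}$ is necessary even with two experts. If losses are fair coins and users take turns, each user has expected regret $\Omega(\sqrt{T/N})$, and the users who favor one of the two experts account for at least half of the total.

A small coalition wants its regret to be small compared with $T_H$ rather than $T$. Our second result determines what this costs. It follows from Theorems~\ref{thm:groups} and~\ref{thm:lower}.

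\begin{corollary}\label{cor:sharp}
Fix $\tau>2$ and let $M\to\infty$, with $\alpha=\alpha(M)\in[e^{-\sqrt\lambda},1]$. Suppose each user acts $k$ times, where
\[
k/\ln(2/\alpha)\to\infty\qquad\text{and}\qquad T=Nk\ge(\lambda/\alpha)^\tau .
\]
\begin{enumerate}
\item[(a)] For all such $N$ and $k$, some algorithm guarantees $\Swap_H\le\bigl(\frac1{\tau-2}+o(1)\bigr)T_H$ for every $H$ with $|H|\ge\alpha N$.
\item[(b)] For some such $N$ and $k$, every algorithm has $\E\,\Swap_H\ge\bigl(\frac1{\tau+1}-o(1)\bigr)T_H$ for some fixed input and some $H$ with $|H|\ge\alpha N$.
\end{enumerate}
\end{corollary}

So the shared cost of reaching average regret $\eps$ is $(\log M/\alpha)^{1/\eps\pm O(1)}$ rounds. For external regret it is only linear in $1/\alpha$. The algorithm in part (a) takes time exponential in $N$; our polynomial-time algorithm has a larger constant in the exponent and a weaker per-user term for small coalitions.

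\subsection{Related work}

\textbf{Swap regret with many experts.}
Blum and Mansour \cite{bm} achieve swap regret $O(\sqrt{TM\log M})$ by running one learner per expert, a device we reuse in Lemma~\ref{lem:width}. Dagan, Daskalakis, Fishelson and Golowich \cite{ddfg} and Peng and Rubinstein \cite{pr} showed that polylogarithmically many rounds suffice for fixed $\eps$. They also proved exponential lower bounds by arranging the rounds in a tree. Our lower bound uses such a tree for its dependence on $\log M$; the point of our construction is the dependence on $\alpha$. These papers treat one learner on one sequence. Forecasting for many downstream agents, as in \cite{rivkin}, is a different problem, in which all agents face the same outcomes.

\textbf{Regret on many subsequences.}
Guarantees for overlapping sets of rounds go back to Lehrer \cite{lehrer}, with quantitative bounds in \cite{bm,kp}. They are now studied as multi-group learning \cite{bl,dhl} and multicalibration \cite{hkrr,gjnpr}. When all swap rules are allowed, the bounds of \cite{bm,kp} say nothing until $T$ exceeds $M$. To our knowledge, Theorem~\ref{thm:groups} is the first bound that combines a polylogarithmic dependence on $M$ with an additive dependence on the logarithm of the number of groups.

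\textbf{Forecasting and responding.}
Deriving low swap regret from forecasts is due to Foster and Vohra \cite{fv}. Noarov, Ramalingam, Roth and Xie \cite{nrrx} showed that the forecasts need only be unbiased given the decisions they induce. Lemma~\ref{lem:forecast} is a standard form of defensive forecasting \cite{vts,fh,evi}. Our response rule resembles an online step of Blahut's rate--distortion iteration \cite{blahut}, and its averaging step is the Soft-Bayes update \cite{softbayes}. The new ingredient is the bound on the swap regret of this rule in Lemma~\ref{lem:moment}. Lemma~\ref{lem:ext} is Christiano's construction. Lemma~\ref{lem:pairs} uses the Cauchy--Schwarz trick familiar from refuting random constraint systems \cite{aow}.

\section{Our algorithm}

\subsection{Background: single-user prediction with expert advice}

We use a version of multiplicative weights that adapts to the scale of its input. It is the scale-free algorithm of Orabona and P\'al \cite{op} with the entropy regularizer.

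\begin{lemma}[\cite{op}]\label{lem:mwm}
Let $Y$ be a finite set with $|Y|\ge2$. There is a deterministic polynomial-time algorithm $\MWM$ that chooses $A_t\in\Delta(Y)$ from the past gain vectors $f_1,\dots,f_{t-1}\in\mathbb R^Y$ and guarantees, for every sequence of gains and every $z\in Y$,
\[
\sum_tf_t(z)\le\sum_t\langle A_t,f_t\rangle+O\Bigl(\sqrt{\ln|Y|\,\textstyle\sum_t\|f_t\|_\infty^2}\Bigr).
\]
\end{lemma}

The \emph{width} of a sequence of nonnegative vectors $q_1,\dots,q_T$ is $\sum_x\max_tq_t(x)$. For point masses it is the number of distinct points. The next lemma says that the cost of competing with all swap rules depends on the width rather than on the number of experts.

\begin{lemma}\label{lem:width}
Let $q_1,\dots,q_T\in\mathbb R_{\ge0}^Y$ have width at most $K$, with $\sum_{t,x}q_t(x)\le S$. Suppose $|f_t(x,z)|\le2q_t(x)$ for all $x,z\in Y$. For each $x$, run an instance $A^x$ of $\MWM$ on the gains $f_t(x,\cdot)$. Then every $\phi:Y\to Y$ satisfies
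\[
\sum_{t,x}f_t(x,\phi(x))\le\sum_{t,x}\langle A_t^x,f_t(x,\cdot)\rangle+O\bigl(\sqrt{KS\ln|Y|}\bigr).
\]
\end{lemma}

\begin{proof}
Add the bounds of Lemma~\ref{lem:mwm} over $x$. By Cauchy--Schwarz,
\[
\sum_x\sqrt{\textstyle\sum_tq_t(x)^2}\le\sum_x\sqrt{\max_tq_t(x)}\,\sqrt{\textstyle\sum_tq_t(x)}\le\sqrt{KS}.\qedhere
\]
\end{proof}

\subsection{Responding to a forecast}

Fix parameters $\kappa>1$ and $\rho\in(0,1]$ with
\begin{equation}\label{eq:param}
\lambda\kappa/\rho\le T,
\end{equation}
and put $\gamma=\lambda/T$ and $K=2\lambda\kappa/\rho$. The parameter $\rho$ is needed only for external regret, and may be taken to be $1$ on a first reading.

The algorithm maintains a distribution $a_t$ on $\X$, with $a_1$ uniform. A \emph{forecast} is a vector $y\in[0,1]^\X$. Given $y$, sort the experts in order of increasing $y(x)$ and keep the first $\rho$ of the mass of $a_t$. That is, let $\chi:\X\to[0,1]$ equal $1$ on an initial segment, take a possibly fractional value on the next expert, and vanish afterwards, so that $\sum_xa_t(x)\chi(x)=\rho$. Then
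\begin{equation}\label{eq:order}
\chi(x)>0\ \text{ and }\ y(z)<y(x)\quad\Longrightarrow\quad\chi(z)=1 .
\end{equation}
The \emph{response} to $y$ is the distribution
\[
p_t^y(x)=a_t(x)\,\psi_t^y(x),\qquad
\psi_t^y(x)=\frac{\chi(x)\kappa^{-y(x)}}{Z},\qquad
Z=\sum_xa_t(x)\chi(x)\kappa^{-y(x)} .
\]
Since $\rho/\kappa\le Z\le\rho$, we always have $\psi_t^y(x)\le\kappa/\rho$. If $\chi(x)=1$ we also have $\psi_t^y(x)\ge1/(\kappa\rho)$.

In round $t$ the algorithm chooses a finitely supported distribution $\mu_t$ over forecasts, as described in Section~\ref{sec:forecast}. It plays the average response and updates its moving average:
\begin{equation}\label{eq:update}
p_t=\E_{y\sim\mu_t}\,p_t^y,\qquad a_{t+1}=\frac{a_t+\gamma p_t}{1+\gamma}.
\end{equation}
Write $\psi_t=\E_{y\sim\mu_t}\psi_t^y$, so that $p_t(x)=a_t(x)\psi_t(x)$. The two lemmas of this section hold for any choice of the $\mu_t$.

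The first says that no expert is favored too often, and that the moving average has small width.

\begin{lemma}\label{lem:average}
For every $z\in\X$ we have $\sum_t\psi_t(z)\le3T$. The sequence $a_1,\dots,a_T$ has width at most $2\lambda$, and $p_1,\dots,p_T$ has width at most $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:update}, $a_{t+1}(z)=a_t(z)(1+\gamma\psi_t(z))/(1+\gamma)$. By \eqref{eq:param}, $\gamma\psi_t(z)\le1$. Using $\ln(1+w)\ge w\ln2$ for $w\in[0,1]$,
\[
0\ge\ln a_{T+1}(z)\ge-\lambda-\gamma T+(\ln2)\,\gamma\sum_t\psi_t(z).
\]
As $\gamma T=\lambda$, this gives $\sum_t\psi_t(z)\le2T/\ln2\le3T$.

Next, $\max_ta_t(x)\le a_1(x)+\gamma\sum_tp_t(x)$. Summing over $x$ gives width at most $1+\lambda\le2\lambda$. The last claim follows from $p_t\le(\kappa/\rho)a_t$.
\end{proof}

Define the \emph{forecast regret} of a swap rule $\phi$ in round $t$ by
\[
\hat R_t(\phi)=\E_{y\sim\mu_t}\sum_xp_t^y(x)\bigl(y(x)-y(\phi(x))\bigr).
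\]
The second lemma is the heart of the argument. It bounds the forecast regret on every set of rounds, including sets chosen in hindsight.

\begin{lemma}\label{lem:moment}
For every nonempty set $I$ of rounds and every $\phi:\X\to\X$,
\[
\sum_{t\in I}\hat R_t(\phi)\le|I|\,\frac{\ln(7\lambda T/|I|)}{\ln\kappa}.
\]
If $\phi$ is constant, the left side is also at most $3\kappa\rho T$.
\end{lemma}

\begin{proof}
We claim that for all $y$, $x$ and $z$,
\[
p_t^y(x)\,\kappa^{y(x)-y(z)}\le p_t^y(x)+a_t(x)\,\psi_t^y(z).
\]
If $\chi(x)=0$ or $y(z)\ge y(x)$, the first term on the right suffices. Otherwise $\chi(z)=1$ by \eqref{eq:order}, and the left side equals $a_t(x)\chi(x)\kappa^{-y(z)}/Z\le a_t(x)\psi_t^y(z)$.

Put $z=\phi(x)$, sum over $x$ and $t$, and apply Lemma~\ref{lem:average}:
\begin{align*}
\sum_t\E_{y\sim\mu_t}\sum_xp_t^y(x)\,\kappa^{y(x)-y(\phi(x))}
&\le T+\sum_x\Bigl(\max_ta_t(x)\Bigr)\sum_t\psi_t(\phi(x))\\
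&\le T+6\lambda T\le7\lambda T .
\end{align*}
Now draw $t$ uniformly from $I$, then $y\sim\mu_t$, then $x\sim p_t^y$, and let $V=y(x)-y(\phi(x))$. All terms above are nonnegative, so $\E\,\kappa^V\le7\lambda T/|I|$. Jensen's inequality gives $\kappa^{\E V}\le7\lambda T/|I|$, which is the first claim.

Suppose $\phi\equiv z$. If $\chi(z)<1$, then $\sum_xp_t^y(x)(y(x)-y(z))\le0$ by \eqref{eq:order}. If $\chi(z)=1$, this sum is at most $1\le\kappa\rho\,\psi_t^y(z)$. Hence $\hat R_t(\phi)\le\kappa\rho\,\psi_t(z)$, and Lemma~\ref{lem:average} gives the second claim.
\end{proof}

\subsection{Making the forecast}\label{sec:forecast}

The true regret differs from the forecast regret by the \emph{residuals}
\[
r_t(x,z)=\E_{y\sim\mu_t}\bigl[p_t^y(x)\,\langle e_x-e_z,\ \ell_t-y\rangle\bigr],
\qquad r_t(\phi)=\sum_xr_t(x,\phi(x)),
\]
where $e_x$ is a standard basis vector. Indeed,
\begin{equation}\label{eq:split}
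\sum_xp_t(x)\bigl(\ell_t(x)-\ell_t(\phi(x))\bigr)=\hat R_t(\phi)+r_t(\phi).
\end{equation}
Note that $|r_t(x,z)|\le2p_t(x)$ and $r_t(x,x)=0$.

We control the residuals by letting auxiliary learners bet on them. A \emph{bet} is a function $\theta:\X^2\to\mathbb R$ with $\sum_z|\theta(x,z)|\le1$ for every $x$. Its \emph{payoff} in round $t$ is $\langle\theta,r_t\rangle=\sum_{x,z}\theta(x,z)r_t(x,z)$, which lies in $[-2,2]$. A bet that is announced in advance can be made to pay almost nothing.

\begin{lemma}\label{lem:forecast}
Given $a_t$ and a bet $\theta$, we can compute in time polynomial in $M$ and $T$ a distribution $\mu_t$ such that $\langle\theta,r_t\rangle\le1/T$ for every $\ell_t\in[0,1]^\X$.
\end{lemma}

\begin{proof}
Let $v(y)=\sum_{x,z}\theta(x,z)p_t^y(x)(e_x-e_z)$. Then $\|v(y)\|_2\le2$, and the payoff equals $\E_{y\sim\mu_t}\langle v(y),\ell_t-y\rangle$.

Put $\xi=1/(4T)$ and $n=4MT^2$. Let $y_1=0$, and let $y_{i+1}$ be the Euclidean projection of $y_i+\xi v(y_i)$ onto $[0,1]^\X$. For every $\ell$ in this cube,
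\[
\|y_{i+1}-\ell\|_2^2\le\|y_i-\ell\|_2^2-2\xi\langle v(y_i),\ell-y_i\rangle+4\xi^2 .
\]
Summing gives $\frac1n\sum_{i\le n}\langle v(y_i),\ell-y_i\rangle\le M/(2\xi n)+2\xi=1/T$. Take $\mu_t$ to be uniform on $y_1,\dots,y_n$.
\end{proof}

Both of our algorithms have the following form. They differ only in their parameters and in how they choose the bet.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Let $a_1$ be uniform on $\X$. In each round $t$:
\begin{enumerate}
\item Observe who has arrived, and choose a bet $\theta_t$.
\item Compute $\mu_t$ from $a_t$ and $\theta_t$ by Lemma~\ref{lem:forecast}.
\item Recommend $p_t=\E_{y\sim\mu_t}p_t^y$, and observe $\ell_t$.
\item Compute $r_t$, update the learners that choose the bets, and set $a_{t+1}=(a_t+\gamma p_t)/(1+\gamma)$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Basic algorithm}

The basic algorithm works for any finite family $\G$ of \emph{groups}. At the start of round $t$ it is told a bit $g_t$ for each $g\in\G$, which says whether the round belongs to $g$. We define $T_g$ and $\Swap_g$ by restricting to the rounds with $g_t=1$. A set of users $H$ corresponds to the group with $g_t=\mathbf 1[u_t\in H]$.

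\begin{theorem}\label{thm:groups}
Let $\kappa>1$, and let $\pi$ be positive weights on $\G$ with sum at most $1$. There is a deterministic algorithm, running in time polynomial in $|\G|$, $M$ and $T$, such that every $g$ with $T_g\ge1$ satisfies
\[
\Swap_g\le T_g\,\frac{\ln(7\lambda T/T_g)}{\ln\kappa}
+O\left(\sqrt{T_g\Bigl(\kappa\lambda^2+\ln\frac1{\pi(g)}+\ln\ln T\Bigr)}\right).
\]
\end{theorem}

\begin{proof}
If $\kappa\lambda>T$, the bound follows from $\Swap_g\le T_g$. Otherwise we run Algorithm~1 with $\rho=1$, so that \eqref{eq:param} holds and $K=2\lambda\kappa$.

For each $g$ and $x$, run an instance $A^{g,x}$ of $\MWM$ on the gains $g_tr_t(x,\cdot)$. Group $g$ proposes the bet $\theta_t^g(x,z)=g_tA_t^{g,x}(z)$. Its payoff $c_t^g=\langle\theta_t^g,r_t\rangle$ satisfies $|c_t^g|\le2g_t$. By Lemma~\ref{lem:average}, we can apply Lemma~\ref{lem:width} with $q_t=g_tp_t$. For every $\phi$ it gives
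\begin{equation}\label{eq:group}
\sum_tg_t\,r_t(\phi)\le\sum_tc_t^g+O\bigl(\sqrt{T_g\kappa\lambda^2}\bigr).
\end{equation}

To combine the proposals, let $J=\lceil\log_2T\rceil+1$ and let $\eta$ range over $2^{-2},2^{-3},\dots,2^{-J-1}$. Define
\[
W_t(g,\eta)=\frac{\pi(g)}J\prod_{s<t}(1+\eta c_s^g),\qquad
\theta_t=\frac{\sum_{g,\eta}W_t(g,\eta)\,\eta\,\theta_t^g}{\sum_{g,\eta}W_t(g,\eta)} .
\]
The weights are positive and $\theta_t$ is a bet. In round $t$ the total weight is multiplied by $1+\langle\theta_t,r_t\rangle\le1+1/T$, so it never exceeds $e$. Put $\Lambda=1+\ln(J/\pi(g))$. From $W_{T+1}(g,\eta)\le e$ and the inequality $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, we get
\[
\sum_tc_t^g\le\Lambda/\eta+4\eta T_g .
\]
If $\Lambda\le T_g$, some available $\eta$ is within a factor of two of $\frac14\sqrt{\Lambda/T_g}$, and so $\sum_tc_t^g=O(\sqrt{T_g\Lambda})$. If $\Lambda>T_g$, the same bound follows from $\sum_tc_t^g\le2T_g$.

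Substitute this into \eqref{eq:group}. The theorem then follows from \eqref{eq:split} and Lemma~\ref{lem:moment} with $I=\{t:g_t=1\}$.
\end{proof}

For the collaborative problem, give each nonempty $H\subseteq\U$ the weight $\pi(H)=2^{-|H|}\binom N{|H|}^{-1}$. These weights sum to at most $1$, and
\begin{equation}\label{eq:prior}
\ln\frac1{\pi(H)}\le|H|\ln\frac{2eN}{|H|}.
\end{equation}
If each user acts $k$ times and $|H|=\alpha N$, this term costs each member of $H$ a regret of $O(\sqrt{k\log(2/\alpha)})$. For $\alpha\le1/2$ that is the same per-user price as \cite{christiano} pays for external regret.

\subsection{Improving the algorithm: polynomial time}

The basic algorithm enumerates all sets of users. We now replace it with three efficient bettors. Throughout this section $N\le T$ and \eqref{eq:param} holds.

Each bettor proposes a bet. We let $\theta_t$ be the convex combination of the three proposals chosen by an instance of $\MWM$ whose gains are their payoffs. The total payoff of the bets $\theta_t$ is at most $1$, so Lemma~\ref{lem:mwm} shows that
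\begin{equation}\label{eq:payoff}
\text{each of the three bettors has total payoff at most }O(\sqrt T).
\end{equation}

The first bettor handles constant rules. Following \cite{christiano}, it has each expert learn which users to bet on. Let $d_t(z)=\sum_xr_t(x,z)\in[-2,2]$. For each expert $z$ and user $u$, run $\MWM$ on $\{0,1\}$ during the rounds of $u$, with gains $0$ and $d_t(z)$ respectively. Let $h_t(z)$ be the weight that the instance for $(z,u_t)$ puts on $1$. Run one more instance $A$ on $\X$, with gains $h_t(z)d_t(z)$. The proposed bet is $\theta(x,z)=A_t(z)h_t(z)$.

\begin{lemma}\label{lem:ext}
For every $H$ and $z$, we have $\sum_{t:u_t\in H}d_t(z)\le O(\sqrt{T(\lambda+N)})$.
\end{lemma}

\begin{proof}
Let $T_u$ be the number of rounds of user $u$. Compare the instance for $(z,u)$ with the fixed choice $\mathbf 1[u\in H]$, and then compare $A$ with $z$:
\begin{align*}
\sum_{t:u_t\in H}d_t(z)
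&\le\sum_th_t(z)d_t(z)+O\Bigl(\sum_u\sqrt{T_u}\Bigr)\\
&\le\sum_t\sum_{z'}A_t(z')h_t(z')d_t(z')+O\bigl(\sqrt{T\lambda}+\sqrt{TN}\bigr).
\end{align*}
The double sum is the bettor's total payoff, so \eqref{eq:payoff} applies.
\end{proof}

The second bettor treats the users separately, which is enough when there are few of them. For each $u$ and $x$ it runs an instance $A^{u,x}$ on the gains $r_t(x,\cdot)$ during the rounds of $u$. It proposes $\theta(x,z)=A_t^{u_t,x}(z)$.

\begin{lemma}\label{lem:separate}
For every $H$ and $\phi$, we have $\sum_{t:u_t\in H}r_t(\phi)\le O(\sqrt{\lambda KNT})$.
\end{lemma}

\begin{proof}
The identity rule has residual zero, so $\max_{\phi'}\sum_{t:u_t=u}r_t(\phi')\ge0$ for every $u$. The left side is therefore at most the sum of these maxima over all of $\U$. By Lemma~\ref{lem:width}, that sum is at most the bettor's total payoff plus $O(\sum_u\sqrt{\lambda KT_u})$. Now use \eqref{eq:payoff} and $\sum_u\sqrt{T_u}\le\sqrt{NT}$.
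\end{proof}

The third bettor is for large populations. If a rule has a large residual on some set of users, then its residuals in different rounds of the same user must be correlated. One can bet on that correlation without knowing the set.

Let $k=\lceil T/N\rceil$. Cut each user's rounds into consecutive \emph{sessions} of $k$ rounds, the last possibly shorter. There are at most $N+T/k\le2N$ sessions. Write $s\prec t$ if $s<t$ and the two rounds are in the same session. For each pair $(x,x')$, run an instance $A^{x,x'}$ of $\MWM$ on $\X^2$ with gains
\[
f_t\bigl((x,x'),(z,z')\bigr)=\frac1{2k}\,r_t(x,z)\sum_{s\prec t}r_s(x',z').
\]
The proposed bet is
\[
\theta(x,z)=\frac1{2k}\sum_{x',z'}A_t^{x,x'}(z,z')\sum_{s\prec t}r_s(x',z').
\]
It is known once $u_t$ has arrived. It is a valid bet because $\sum_z|\theta(x,z)|\le\frac1k\sum_{s\prec t}\sum_{x'}p_s(x')\le1$. Its payoff is the sum of the gains earned by the instances $A^{x,x'}$.

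\begin{lemma}\label{lem:pairs}
For every $H$ and $\phi$, we have $\sum_{t:u_t\in H}r_t(\phi)\le O\bigl(\sqrt{NT}+K^{1/2}\lambda^{1/4}T^{3/4}\bigr)$.
\end{lemma}

\begin{proof}
Let $q_t(x,x')=p_t(x)\cdot\frac1k\sum_{s\prec t}p_s(x')$. Then $|f_t((x,x'),\cdot)|\le2q_t(x,x')$, the total mass of the $q_t$ is at most $T$, and their width is at most $K^2$. Apply Lemma~\ref{lem:width} on $Y=\X^2$ to the rule $(x,x')\mapsto(\phi(x),\phi(x'))$. Together with \eqref{eq:payoff} it gives
\[
\frac1{2k}\sum_t\sum_{s\prec t}r_t(\phi)r_s(\phi)\le O\bigl(K\sqrt{\lambda T}\bigr).
\]
Let $S_i$ be the sum of $r_t(\phi)$ over session $i$. Then
\[
\sum_iS_i^2=\sum_tr_t(\phi)^2+2\sum_t\sum_{s\prec t}r_t(\phi)r_s(\phi)\le4T+O\bigl(kK\sqrt{\lambda T}\bigr).
\]
The rounds of $H$ form a union of sessions, so their total residual is at most $\sum_i|S_i|\le(2N\sum_iS_i^2)^{1/2}$. The claim follows because $Nk\le2T$.
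\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:efficient}
Suppose $N\le T$ and $\lambda\le T^{1/32}$. Run Algorithm~1 with the three bettors above, $\kappa=T^{1/16}$ and $\rho=\kappa^{-1}\sqrt{N/T}$. The algorithm is deterministic and runs in time polynomial in $M$, $N$ and $T$. Every $H$ with $T_H\ge1$ satisfies
\begin{align*}
\Ext_H&\le O\bigl(\sqrt{T(\lambda+N)}\bigr),\\
\Swap_H&\le16\,T_H\,\frac{\ln(7\lambda T/T_H)}{\ln T}+O\bigl(\sqrt{TN}+T^{31/32}\bigr).
\end{align*}
\end{theorem}

\begin{proof}
We have $\rho\le1$ and $\lambda\kappa/\rho\le T^{1/32+1/8+1/2}\le T$, so \eqref{eq:param} holds. The algorithm uses $O(NM+M^2)$ instances of $\MWM$, each on at most $M^2$ alternatives. With Lemma~\ref{lem:forecast}, this gives the running time.

For a constant rule, Lemma~\ref{lem:moment} bounds the forecast regret by $3\kappa\rho T=3\sqrt{TN}$, and Lemma~\ref{lem:ext} bounds the residual. By \eqref{eq:split}, this proves the first inequality.

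For a general rule, Lemma~\ref{lem:moment} gives the first term of the second inequality. To bound the residual, note that $K=2\lambda\kappa^2\sqrt{T/N}$. If $N\le\sqrt T$, Lemma~\ref{lem:separate} gives
\[
O\bigl(\lambda\kappa\,T^{3/4}N^{1/4}\bigr)\le O\bigl(\lambda\kappa\,T^{7/8}\bigr).
\]
If $N>\sqrt T$, Lemma~\ref{lem:pairs} gives
\[
O\bigl(\sqrt{NT}+\lambda^{3/4}\kappa\,TN^{-1/4}\bigr)\le O\bigl(\sqrt{NT}+\lambda\kappa\,T^{7/8}\bigr).
\]
Finally, $\lambda\kappa T^{7/8}\le T^{31/32}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The function $w\mapsto w\ln(7\lambda T/w)$ is increasing on $(0,T]$, and $T^{31/32}=O(T/\ln T)$. So the corollary holds under the hypotheses of Theorem~\ref{thm:efficient}. If $N>T$ or $\lambda>T^{1/32}$, the claimed swap bound follows from $\Swap_H\le T$. In that case we run the basic algorithm of \cite[Theorem~1]{christiano}, which is deterministic, takes polynomial time, and has $\Ext_H=O(\sqrt{T(\log M+N)})$ for every $H$.
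\end{proof}

\subsection{Calibrating forecasts of many outcomes}

Suppose each round has an outcome $o_t\in\{1,\dots,n\}$, and the algorithm outputs a finitely supported distribution $p_t$ over probability vectors $x$ on the outcomes. For a group $g$, put $w_{g,x}=\sum_tg_tp_t(x)$. Let $\bar o_{g,x}$ be the empirical distribution of the outcomes under the weights $g_tp_t(x)$. The calibration error on $g$ is $\sum_xw_{g,x}\|x-\bar o_{g,x}\|_1$.

Classical methods need a number of rounds exponential in $n$. For a single group and fixed accuracy, Peng \cite{peng} and Fishelson et al.\ \cite{fgms} need only polynomially many. Through the standard connection with swap regret we get a quasipolynomial bound for arbitrary overlapping groups, in which the groups again cost an additive term.

\begin{corollary}
Let $n\ge2$, $0<\eps\le1/2$ and $L=\ln(n/\eps)$. There is an algorithm with calibration error at most $\eps T$ on every $g\in\G$ whenever
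\[
T\ge C\eps^{-4}L^2\ln|\G|+\exp\bigl(C\eps^{-2}L^2\bigr),
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Let $Q=\lceil8n/\eps^2\rceil$, and let $\X$ consist of the probability vectors whose entries are positive multiples of $1/Q$. Then $\lambda\le n\ln Q$. Use the losses $\ell_t(x)=\ln(1/x(o_t))/\ln Q\in[0,1]$. Put $\delta=\eps^2/(4\ln Q)$. Theorem~\ref{thm:groups}, with uniform $\pi$ and $\kappa=(7\lambda)^{2/\delta}$, gives $\Swap_g\le\delta T$ for all $g$ once $C$ is large enough.

For each $x$ with $w_{g,x}>0$ there is $\phi(x)\in\X$ with $\phi(x)\ge(1-n/Q)\,\bar o_{g,x}$ in every coordinate. To find it, take the entries $(\lfloor(Q-n)\bar o_{g,x}(i)\rfloor+1)/Q$ and add the remaining mass to any coordinate. Then $\mathrm{KL}(\bar o_{g,x}\|\phi(x))\le\eps^2/4$, and so
\[
\sum_xw_{g,x}\,\mathrm{KL}(\bar o_{g,x}\|x)\le\Swap_g\ln Q+\eps^2T/4\le\eps^2T/2 .
\]
Pinsker's inequality and Cauchy--Schwarz bound the calibration error by $\eps T$.
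\end{proof}

\section{A matching lower bound}

The term $\ln(\lambda T/T_g)$ in Theorem~\ref{thm:groups} comes from a single use of Jensen's inequality. We now show that it is the true price. In our construction, every recommendation can be improved by specializing it to a smaller set of users and a shorter period of time.

\begin{theorem}\label{thm:lower}
Let $D,b,m$ be positive integers, and let $B$ be either $1$ or a prime with $B\ge m^2$. Suppose
\[
M\ge\bigl(D\,B^{D(D+1)}\,b^D\,(m^2b)^b\bigr)^m .
\]
Let $N=B^D$ users act in round-robin order, $k=b^D$ times each. For every algorithm, possibly randomized, there are a fixed loss sequence and a set $H$ of $N/B$ users such that
\[
\E\,\Swap_H\ge\Bigl(\frac1D-\frac6m\Bigr)T_H .
\]
\end{theorem}

\begin{proof}
We give the proof for prime $B$. For $B=1$, delete all mention of subspaces and take $H=\U$.

\emph{The losses.} Identify the users with $\mathbb F_B^D$. Call each pass through the users a \emph{day}. Identify the days, in order, with the leaves of a complete $b$-ary tree of depth $D$.

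A \emph{cell} of level $j\in\{1,\dots,D\}$ is a pair $(F,w)$, where $F$ is an affine subspace of codimension $j$ and $w$ is a node of depth $j$. It contains the rounds whose user is in $F$ and whose day is in the subtree of $w$. In particular, a cell of level $D$ contains exactly one round. Give each cell an independent uniform secret $\sigma(F,w)\in\{1,\dots,m^2b\}$.

A \emph{ticket} of level $j$ is a triple $(F,v,s)$. Here $F$ has codimension $j$, the node $v$ has depth $j-1$, and $s$ assigns a guess in $\{1,\dots,m^2b\}$ to each child of $v$. For a child $w$ of $v$, the ticket \emph{opens} the cell $(F,w)$ if $s(w)=\sigma(F,w)$. It pays $j/D$ in the rounds of the cells that it opens, and $0$ in all other rounds.

An expert is an $m$-tuple of tickets. Its pay is the largest pay of its tickets, and its loss is one minus its pay. The hypothesis on $M$ lets us include every tuple, with repetitions if necessary. The vector $\ell_t$ depends only on the secrets of the cells that contain round $t$.

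Independently of the secrets and the algorithm, let $H=\{u:\langle h,u\rangle=c\}$, where $h$ is a uniform nonzero vector and $c$ is uniform in $\mathbb F_B$. Then $T_H=T/B$. It suffices to prove the bound on average over the secrets and $H$.

\emph{Bad pairs.} Consider a round $t$ with $u_t\in H$ and an expert $x$. Call $(t,x)$ \emph{bad} if some ticket $(F,v,s)$ of $x$ has one of the following properties.
\begin{enumerate}
\item[(i)] Round $t$ lies in $(F,w)$ for a child $w$ of $v$, and the ticket opens $(F,w')$ for a later child $w'$.
\item[(ii)] The ticket has level $D$ and opens the cell consisting of round $t$.
\item[(iii)] The ticket has level less than $D$, and $F\subseteq H$.
\end{enumerate}
For a given ticket and round, (i) and (ii) together involve at most $b$ secrets. None of them has affected an earlier loss, so they are independent of $p_t$. Given $p_t$ and $H$, the probability of (i) or (ii) is therefore at most $b/(m^2b)=1/m^2$.

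In (iii) the subspace $F$ contains a line, and $h$ must be orthogonal to its direction. Given $p_t$ and the event $u_t\in H$, the vector $h$ is still uniform among nonzero vectors. So (iii) has probability at most $1/B\le1/m^2$.

Give the pair $(t,x)$ mass $p_t(x)$. A union bound over the $m$ tickets shows that the bad pairs have expected total mass at most $2T_H/m$.

\emph{The swap rule.} The \emph{base ticket} $(H,\mathrm{root},\sigma(H,\cdot))$ pays $1/D$ in every round of $H$.

Now take a ticket $(F,v,s)$ of level $j<D$ that opens at least one cell, and for which $F\cap H$ has codimension $j+1$. Let $(F,w)$ be the last cell that it opens. Its \emph{upgrade} is the ticket $(F\cap H,\,w,\,\sigma(F\cap H,\cdot))$. The upgrade pays $(j+1)/D$ in every round of $(F,w)$ whose user is in $H$. For any other ticket, define the upgrade to be the base ticket. Each expert $x$ now has $m+1$ \emph{candidates}: the base ticket and the upgrades of its $m$ tickets.

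Suppose that $u_t\in H$ and $(t,x)$ is not bad. We claim that some candidate pays $1/D$ more than $x$ in round $t$. If $x$ pays $0$, the base ticket does. Otherwise take a ticket $(F,v,s)$ of $x$ with the largest pay. Its level $j$ is less than $D$, because (ii) fails. Round $t$ lies in the last cell that it opens, because (i) fails. Finally $u_t\in F\cap H$ and $F\not\subseteq H$, so $F\cap H$ has codimension $j+1$. The upgrade of this ticket therefore pays $(j+1)/D$, as claimed.

Assign each such pair $(t,x)$ to one candidate with this property. For each $x$, discard the candidate that was assigned the least mass, and let $\phi(x)$ be the expert formed by the other $m$. The discarded candidates were assigned total mass at most $T_H/(m+1)$.

Let $\beta$ be the total mass of the pairs that are bad or were assigned to a discarded candidate, so that $\E\beta\le3T_H/m$. On these pairs $\phi$ loses at most $1$. On all other pairs with $u_t\in H$ it gains at least $1/D$. Hence
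\[
\Swap_H\ge\frac{T_H-\beta}D-\beta\ge\frac{T_H}D-2\beta ,
\]
and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (a), apply Theorem~\ref{thm:groups} with the weights in \eqref{eq:prior} and
\[
\kappa=\frac{\alpha T}{\lambda^2\ln\lambda}\ge\frac{(\lambda/\alpha)^{\tau-2}}{\ln\lambda}.
\]
If $|H|\ge\alpha N$, then $T_H\ge\alpha T\ge\sqrt T$. Dividing the bound by $T_H$ gives
\[
\frac{\Swap_H}{T_H}\le\frac{\ln(7\lambda/\alpha)}{(\tau-2)\ln(\lambda/\alpha)-\ln\ln\lambda}
+O\left(\sqrt{\frac1{\ln\lambda}+\frac{\ln(2e/\alpha)}k+\frac{\ln\ln T}{\sqrt T}}\right),
\]
which is $1/(\tau-2)+o(1)$.

For (b), apply Theorem~\ref{thm:lower} with
\[
D=\lfloor\tau\rfloor+1,\qquad m=\lfloor(\ln\lambda)^{1/3}\rfloor,\qquad b=\lfloor\lambda/(\ln\lambda)^2\rfloor .
\]
If $1/\alpha\le\ln\lambda$, take $B=1$. Otherwise take a prime $B\in[1/(2\alpha),1/\alpha]$, which is at least $m^2$ for large $M$. Since $\ln B\le\sqrt\lambda$, the logarithm of the required number of experts is $o(\lambda)$, so the hypothesis on $M$ holds.

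We have $k\ge b$, so $k/\ln(2/\alpha)\to\infty$. Also $Bb\ge\lambda/(2\alpha(\ln\lambda)^3)$ and $D>\tau$, so $T=(Bb)^D\ge(\lambda/\alpha)^\tau$ for large $M$. The set $H$ has $N/B\ge\alpha N$ users, and its expected average swap regret is at least $1/D-6/m\ge1/(\tau+1)-o(1)$.
\end{proof}

The case $B\approx e^{\sqrt\lambda}$ with fixed $D\ge2$ shows how swap regret differs from external regret. Here $|H|=N^{1-1/D}$. By pooling their data and ignoring everyone else, the users in $H$ could reach average swap regret $o(1)$. The refined bound of \cite{christiano} gives all coalitions of this size average external regret $o(1)$ at once. Yet no algorithm gives them all average swap regret below $1/D-o(1)$, even when every user is honest.

\section{Open questions}

\begin{itemize}
\item \textbf{Efficiency at the sharp rate.} Theorem~\ref{thm:efficient} loses a constant factor in the exponent. Its term $\sqrt{TN}$ also does not shrink with the coalition. Can the bound of Theorem~\ref{thm:groups} be reached for all sets of users in polynomial time?

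\item \textbf{Polynomial multicalibration.} Our bound for $n$ outcomes is quasipolynomial, because the factor $\ln\lambda$ in Lemma~\ref{lem:moment} is about $\ln n$. Theorem~\ref{thm:lower} shows that this factor is needed for general losses. A response rule designed for the logarithmic loss might avoid it.

\item \textbf{Long horizons.} Corollary~\ref{cor:sharp} keeps $\tau$ fixed. It does not determine the optimal regret when $T$ is a power of $M$.

\item \textbf{Implicit experts.} Our forecasts have one coordinate per expert. For structured classes such as paths in a graph, it would be useful to have running time polynomial in $\log M$.
\end{itemize}

\end{document}
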